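# Temporal inference in factored space models: Decidability and exact complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored space models were proposed as a way to infer the temporal order of variables from statistical data, without choosing the variables in advance. One variable is inferred to precede another if it does so in every model that fits the data. There are infinitely many candidate models, and Garrabrant asked in 2021 whether this inference is decidable. We show that it is. For any given temporal question, every model on $n$ possible observations can be replaced by one with $2^{O(n)}$ factors, and this bound is optimal. We then determine the complexity exactly. Temporal inference is co-2NEXPTIME-complete, whether the evidence is a list of independence statements or a full table of probabilities. Hardness holds even for two binary variables and a distribution that has a perfect map with five factors. Finally, if the value sets of the variables are left unspecified, then temporal inference becomes undecidable, and so does the implication problem for structural independence.

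## 1 Introduction

The independences of a distribution can reveal which of its variables come first. For causal graphs, complete algorithms find the edge orientations shared by all graphs with a given set of independences [4, 5]. These algorithms start from a fixed list of variables.

Factored space models (FSMs) remove that restriction. They were introduced by Garrabrant, Mayer, Wache, Lang, Eisenstat and Dell [1] as a reformulation of Garrabrant's finite factored sets [2]. In an FSM, the observation is a function of independent factors, and every function of the observation is a variable. The *history* of a variable is the set of factors on which it depends, and $X$ is *before* $Y$ if the history of $X$ is contained in that of $Y$.

Independences constrain this order. For example [2], let $X,Y$ be bits such that $X\oplus Y$ is nonconstant and structurally independent of $X$. Then $X$ and $X\oplus Y$ have disjoint histories, and both histories lie in that of $Y$. So $X$ is strictly before $Y$ in every model.

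Drawing such conclusions is called *temporal inference*, and it was the original purpose of the framework. No general method for it was known, because the factors are unobserved and neither their number nor their sizes are given. Garrabrant [2, Section 7.1] asked whether temporal inference is decidable. He also asked for a bound, in terms of the number of possible observations, on the models that one has to consider.

We answer both questions. Our contributions are as follows.

1. **An optimal small model theorem.** With $n$ possible observations, every temporal question is settled by models with $2^{O(n)}$ factors and $2^{2^{O(n)}}$ points (Theorem 4.1). Both bounds are attained up to the constant in the exponent (Theorem 4.3).
2. **The complexity of temporal inference.** The problem is co-2NEXPTIME-complete (Theorem 3.4). In particular, it has no exponential-time algorithm, even when the distribution is written out in full.
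3. **The limit of decidability.** If the observation space is unspecified, temporal inference is undecidable. Structural independence has no sound and complete effective axiomatization (Theorem 6.1).

**Overview.** Section 2 discusses related work, and Section 3 states the problem and the main theorem. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 treats unspecified observation spaces, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related work

### 2.1 Factored spaces

The soundness and completeness theorem of [1, 2] determines the independences implied by a given model. Mayer [3] extends it to general probability spaces. We study the converse direction, from independences to models, which is treated in [2] through examples. Our Lemma 5.5 builds on the decomposition of an event into irreducible parts, which appears in polynomial form in [2, Section 5].

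### 2.2 Latent variables and complexity

Rosset, Gisin and Wolfe [6] use Carathéodory's theorem to bound the cardinalities of the latent variables in a fixed network; see also Fraser [7]. We use their argument for the same purpose. In our setting the number of latent variables must be bounded as well.

Exponential-time hardness is known for languages of probabilistic and causal reasoning [8, 9], and for conditional independence implication with bounded cardinalities [10]. There, a short input describes an exponentially large sample space, whereas our observation space is listed explicitly. Checking a tiling through two parties with separate inputs, as we do, is familiar from games of incomplete information [16]. The main new difficulty is to make a small probability table force those inputs to be exponentially long.

### 2.3 Implication problems

Implication is undecidable for embedded multivalued dependencies, by Herrmann [11], and for probabilistic conditional independence, by Li [12] and by Kühne and Yashfe [13]. These reductions use triples of pairwise independent variables in which any two determine the third. If the independences are structural, the composition axiom [1, Proposition 5.2] forces such variables to be constant. We therefore give a different reduction. One of its steps intersects the partitions generated by two paths, a device known from the study of partition lattices [17].

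## 3 The temporal inference problem

### 3.1 Histories and structural independence

We recall the definitions of [1]. A *factored space* is a finite product $\Omega=\prod_{i\in I}\Omega_i$ of nonempty finite sets. We call a factor *nontrivial* if it has at least two elements. A distribution on $\Omega$ *factorizes* if it makes the coordinates independent.

For $J\subseteq I$, put $\bar J=I\setminus J$. Subscripts denote projections, and $\omega_J\cdot\omega'_{\bar J}$ is the point that agrees with $\omega$ on $J$ and with $\omega'$ on $\bar J$. The set $J$ *disintegrates* an event $C$ if $C=C_J\times C_{\bar J}$. It *generates* a variable $X$ given $C$ if, in addition, $X$ is a function of $\omega_J$ on $C$. We identify events with their indicator variables.

**Theorem 3.1** ([1, Lemmas A.1, 4.7, 4.9 and Section 6.1]).

1. *The sets that disintegrate $C$ form a Boolean algebra. There is a least set $\mathcal H(X\mid C)$ generating $X$ given $C$, and it equals $\bigcup_x\mathcal H(\{X=x\}\mid C)$.*
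2. *Write $X\perp Y\mid C$ if $\mathcal H(X\mid C)\cap\mathcal H(Y\mid C)=\varnothing$. This holds if and only if $X$ and $Y$ are independent given $C$ in every factorizing distribution.*

*Structural independence* $X\perp Y\mid Z$ means that $X\perp Y\mid\{Z=z\}$ for all $z$. The *history* of $X$ is $\mathcal H(X)=\mathcal H(X\mid\Omega)$. *Structural time* is defined by $X\le Y$ if $\mathcal H(X)\subseteq\mathcal H(Y)$, and $X<Y$ if the inclusion is strict.

An *$i$-edge* is a pair of points that differ only in coordinate $i$. Thus $i\in\mathcal H(X)$ if and only if $X$ changes along some $i$-edge.

### 3.2 Evidence and admissible models

Let $\mathrm{Obs}$ be a set of $n$ possible observations. A *model* is a pair $M=(\Omega,O)$ with $O\colon\Omega\to\mathrm{Obs}$. An *observed variable* is a function on $\mathrm{Obs}$, which we also view as a variable on $\Omega$. Let $\Delta(M)$ be the set of laws of $O$ under factorizing distributions.

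For $A,B,C\subseteq\mathrm{Obs}$, define the quadratic form
$$q_{ABC}(p)=p(A\cap C)\,p(B\cap C)-p(A\cap B\cap C)\,p(C).$$
Let $\mathrm{Ind}(P)$ be the set of triples whose form vanishes at the distribution $P$. Let $\mathrm{Ind}(M)$ be the set of triples whose form vanishes on $\Delta(M)$. By Theorem 3.1, $\mathrm{Ind}(M)$ determines all structural independences between observed variables. Conversely, the statement $A\perp B\mid C$ about events is the statement $1_{A\cap C}\perp 1_{B\cap C}\mid 1_C$ about variables.

**Definition 3.2 (Database, matching model, perfect map).** A *database* [2] is a finite list of statements $X\perp Y\mid Z$ about observed variables, and of negations of such statements. A model $M$ *matches* $P$ if $\mathrm{Ind}(M)=\mathrm{Ind}(P)$. It is a *perfect map* of $P$ if, in addition, $P\in\Delta(M)$.

This is the notion of perfect map in [1, Definition 5.7], taken with regard to all observed variables. Every model is a perfect map of some distribution. Indeed, each of the finitely many triples outside $\mathrm{Ind}(M)$ gives a nonzero polynomial in the free parameters of a factorizing distribution, and almost all parameter values avoid the zeros of these polynomials.

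**Definition 3.3 (Temporal inference).** The input consists of $\mathrm{Obs}$, two observed variables $X,Y$, and one of the following kinds of evidence.

- (a) A database. The admissible models are those that satisfy it.
- (b) A rational distribution $P$. The admissible models are those that match $P$.
- (c) A rational distribution $P$. The admissible models are the perfect maps of $P$.

The question is whether $X<Y$ in every admissible model. Variables and distributions are given as explicit tables, with numbers in binary.

### 3.3 Main theorem

Recall that 2NEXPTIME is nondeterministic time $2^{2^{\mathrm{poly}}}$.

**Theorem 3.4 (Complexity of temporal inference).** *For each kind of evidence, temporal inference is co-2NEXPTIME-complete under polynomial-time reductions. The same is true with $\le$ in place of $<$. Hardness holds even if $X$ and $Y$ are binary and the input includes an admissible model with five factors.*

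## 4 Small models

**Theorem 4.1 (Small model theorem).** *Let $M$ be a model on $n$ observations, let $P\in\Delta(M)$, and let $\mathcal X$ be a family of observed variables. Put $N=2^{n-1}\min(2^{|\mathcal X|},n^n)$. There is a model $M'$ with at most $N$ factors, each of size at most $2nN$, such that $P\in\Delta(M')$, $\mathrm{Ind}(M')=\mathrm{Ind}(M)$, and $M'$ has the same structural time on $\mathcal X$ as $M$.*

In particular, one may take $\mathcal X$ to consist of all observed variables.

We first reduce the number of factors. For a partition $\Pi$ of $I$, let $M/\Pi$ be the model in which the factors in each block are merged into one. Merging can destroy independences. There are exponentially many of them to protect, but a dimension argument shows that it suffices to protect $n-1$.

**Lemma 4.2 (Merging factors).** *There is a partition $\Pi$ of $I$ with at most $2^{n-1}$ blocks such that $\mathrm{Ind}(M/\Pi')=\mathrm{Ind}(M)$ for every refinement $\Pi'$ of $\Pi$.*

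*Proof.* Let $\mathfrak p(\Pi)\subseteq\mathbb R[p_o:o\in\mathrm{Obs}]$ be the ideal of polynomials vanishing on $\Delta(M/\Pi)$. The law of $O$ is a polynomial in the free parameters of the factors, and these parameters range over a set with nonempty interior. So $\mathfrak p(\Pi)$ is the kernel of a homomorphism into a polynomial ring, and is therefore prime. Refining $\Pi$ shrinks $\Delta(M/\Pi)$ and enlarges $\mathfrak p(\Pi)$.

Start with $\Pi_0=\{I\}$. Its ideal contains $\sum_o p_o-1$, so it is nonzero. Suppose that $(A,B,C)\in\mathrm{Ind}(M)\setminus\mathrm{Ind}(M/\Pi_k)$, and let $J=\mathcal H(A\mid C)$ in $M$. Then $J$ generates $A$ given $C$, and $\bar J$ generates $B$ given $C$. Obtain $\Pi_{k+1}$ by splitting every block along $J$. Both generation statements hold in $M/\Pi_{k+1}$, so
$$q_{ABC}\in\mathfrak p(\Pi_{k+1})\setminus\mathfrak p(\Pi_k).$$

The polynomial ring has Krull dimension $n$. Hence the chain $0\subsetneq\mathfrak p(\Pi_0)\subsetneq\mathfrak p(\Pi_1)\subsetneq\cdots$ stops after at most $n-1$ splittings. The final partition $\Pi$ satisfies $\mathrm{Ind}(M/\Pi)=\mathrm{Ind}(M)$. For a refinement $\Pi'$, the set $\mathrm{Ind}(M/\Pi')$ lies between these two. ∎

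*Proof of Theorem 4.1.* Let $G_i$ be the graph on $\mathrm{Obs}$ formed by the images of the $i$-edges. An observed variable has $i$ in its history exactly when it is nonconstant on some component of $G_i$. So, as $i$ varies, there are at most $\min(2^{|\mathcal X|},n^n)$ different sets $\{X\in\mathcal X:i\in\mathcal H(X)\}$.

Refine the partition of Lemma 4.2 according to these sets, and merge. The history of each $X\in\mathcal X$ is a union of blocks, so structural time on $\mathcal X$ is unchanged. Merging only enlarges $\Delta(M)$. We may therefore assume that $|I|\le N$.

It remains to shrink the factors. Choose $P^*$ of which $M$ is a perfect map. If all marginals except the $i$-th are fixed, the law of $O$ is a convex combination of $|\Omega_i|$ points in an $(n-1)$-dimensional simplex. By Carathéodory's theorem, $n$ of these points suffice. Treating the factors in turn, as in [6], we realize each of $P$ and $P^*$ by a factorizing distribution supported on at most $n$ values in each factor.

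For each $i$, also choose at most $n-1$ many $i$-edges whose images form a spanning forest of $G_i$. In each factor, keep only the values used by the two distributions or by an endpoint of any chosen edge. At most $2n+2(n-1)N\le 2nN$ values remain.

The resulting model $M'$ satisfies $P,P^*\in\Delta(M')\subseteq\Delta(M)$. Hence
$$\mathrm{Ind}(M)\subseteq\mathrm{Ind}(M')\subseteq\mathrm{Ind}(P^*)=\mathrm{Ind}(M).$$
The components of each $G_i$ are unchanged, and so are the histories of all observed variables. ∎

*Proof of the upper bound in Theorem 3.4.* Apply Theorem 4.1 with $\mathcal X=\{X,Y\}$. If some admissible model refutes the temporal statement, then one with $2^{O(n)}$ factors, each of size $2^{O(n)}$, does so too. We guess its table, which has size $2^{2^{O(n)}}$. Histories and independences can then be checked by exhaustive search in doubly exponential time.

For evidence (c), we must also check that $P\in\Delta(M)$. A system of $s$ real polynomial equations and inequalities of degree $d$ in $k$ unknowns, with $L$-bit coefficients, can be decided in time $L^{O(1)}(sd)^{O(k)}$ [14]. Here $s,d,k\le 2^{O(n)}$, so this step also takes doubly exponential time. ∎

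The exponential number of factors cannot be avoided. The next theorem is proved in Section 5.4.

**Theorem 4.3 (Optimality).** *There is a constant $c>0$ such that each of the following exists for infinitely many $n$.*

1. *A distribution on $n$ observations that has a perfect map, but for which every matching model has at least $2^{cn}$ nontrivial factors, and hence at least $2^{2^{cn}}$ points.*
2. *A distribution on $n$ observations with a five-factor perfect map, and binary variables $X,Y$, such that $X<Y$ in every matching model with fewer than $2^{cn}$ nontrivial factors, while $X\not\le Y$ in some perfect map.*

## 5 Hardness of temporal inference

The reduction rests on three ideas. First, $m$ independence constraints cut the factors into $2^m$ classes, so recombining two points produces all binary words of length $2^m$. Second, each observation reports on only one constraint, which keeps $\mathrm{Obs}$ small. Third, only one of the two points is guaranteed by the distribution. The other must exist whenever $X$ fails to be before $Y$.

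### 5.1 Tilings and words

A *tiling instance* consists of a finite set $\mathcal T$, relations $\mathrm{Hor},\mathrm{Ver}\subseteq\mathcal T^2$, a tile $t_0$, and an integer $m\ge3$ in unary. Put $\ell=2^{2^{m-2}}$. A *tiling* is a map $\tau\colon\{0,\dots,\ell-1\}^2\to\mathcal T$ with $\tau(0,0)=t_0$ that sends horizontal and vertical pairs of neighbors into $\mathrm{Hor}$ and $\mathrm{Ver}$. Deciding whether a tiling exists is 2NEXPTIME-complete, by the standard encoding of computations as tilings, with the input written into the tile set (see [15, Section 6.1]).

Let $w$ be a binary word whose length is divisible by four, with positions numbered from $0$. Read the positions congruent to $0,1,2,3$ modulo $4$ as the binary digits of numbers $x,x',y,y'$, least significant digit first. The cell $c(w)=(x,y)$ is given by the even positions, and $c'(w)=(x',y')$ by the odd positions. We pair four conditions on $w$ with four requirements on a pair of tiles.

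| Condition on $w$ | Requirement on $(t,t')$ |
|---|---|
| $c'(w)=c(w)$ | $t=t'$ |
| $c'(w)=c(w)+(1,0)$ | $(t,t')\in\mathrm{Hor}$ |
| $c'(w)=c(w)+(0,1)$ | $(t,t')\in\mathrm{Ver}$ |
| $c'(w)=c(w)=(0,0)$ | $t=t_0$ |

The conditions define regular languages. So there are a finite monoid $\Gamma$ and a homomorphism $h\colon\{0,1\}^*\to\Gamma$, both independent of the instance, such that $h(w)$ determines which conditions $w$ satisfies. Necessarily $h(0)\ne h(1)$.

Let $F_g\subseteq\mathcal T^2$ consist of the pairs that violate a requirement whose condition holds for the words with image $g$. Two maps $\tau,\tau'$ from cells to tiles satisfy
$$\big(\tau(c(w)),\tau'(c'(w))\big)\notin F_{h(w)}\quad\text{for all }w\in\{0,1\}^{2^m}\tag{1}$$
if and only if $\tau=\tau'$ is a tiling.

### 5.2 A system of constraints

The system has variables $T,T'$ with values in $\mathcal T\cup\{\star\}$, a variable $Q$ with values in $\{0,1,2\}$, and events $L_{k,g},R_{k,g}$ for $1\le k\le m$ and $g\in\Gamma$. Put
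$$L_\star=\{T=\star\},\qquad R_\star=\{T'=\star\},\qquad \mathrm{Good}=\{T\neq\star,\ T'\ne\star\},$$
$$\mathrm{Zero}=L_{1,h(0)}\cap R_{1,h(0)},\qquad \mathrm{One}=L_{1,h(1)}\cap R_{1,h(1)}.$$
The *left variables of level $k$* are the $L_{k,g}$ and $L_\star$, together with $T$ if $k=1$. The *right variables of level $k$* are defined likewise from $R_{k,g}$, $R_\star$ and $T'$.

**Definition 5.1 (Solution).** A *solution* is a factored space $\Xi$ carrying these variables, such that $\mathrm{Zero}\ne\varnothing$, each left variable is structurally independent of each right variable of the same level, and the following inclusions hold for all $g,g'\in\Gamma$ and $k<m$.

- (R1) $L_{k,g}\cap R_{k,g'}\subseteq L_{k+1,gg'}\cup R_\star$ and $L_{k,g}\cap R_{k,g'}\subseteq L_\star\cup R_{k+1,gg'}$.
- (R2) $L_{m,g}\cap R_{m,g'}\subseteq\{(T,T')\notin F_{gg'}\}$.
- (R3) $\mathrm{Zero}\subseteq\mathrm{Good}$, $\ \{Q=0\}\subseteq\mathrm{One}$, and $\{Q=1\}\subseteq\mathrm{Good}$.

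We call these inclusions *rules*. A solution is *active* if $\mathrm{One}\cap\mathrm{Good}\ne\varnothing$.

**Lemma 5.2 (Active solutions contain tilings).** *If there is an active solution $\Xi$, then there is a tiling. If moreover every tiling uses $t_0$ only at the origin, then $\Xi$ has at least $2^m$ nontrivial factors.*

The proof is in Appendix A.1.

Conversely, from a tiling $\tau$ we construct a space $\Xi_\tau$. Its factors are the $2^m$ bits of a word $w$, two *modes* $\lambda$ and $\rho$, a value $\kappa\in\{0,1,2\}$, and a bit $z$. List the events $L_{k,g}$ other than $L_{1,h(0)}$ as $A_1,\dots,A_r$, in order of increasing $k$. The mode $\lambda$ ranges over the disjoint union of $\{\circ\}$, $\{1,\dots,r+1\}$ and $\mathcal T$, with the following effects.

- If $\lambda=\circ$, then $T=\tau(c(w))$. For each $k$, cut $w$ into blocks of length $2^{k-1}$, numbered from $0$. The event $L_{k,g}$ holds exactly when every even-numbered block has image $g$ under $h$.
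- If $\lambda=j\in\{1,\dots,r+1\}$, then $T=\star$, and the events $L_{k,g}$ that hold are exactly $A_j,\dots,A_r$.
- If $\lambda=t\in\mathcal T$, then $T=t$, and no $L_{k,g}$ holds.

The right variables are defined in the same way from $\rho$, the odd-numbered blocks, and $\tau(c'(w))$. On $\mathrm{One}\cap\mathrm{Good}$, put $Q=z$. Elsewhere, put $Q=0$ if $\kappa=0$ and $\mathrm{One}$ holds, $Q=1$ if $\kappa=1$ and $\mathrm{Good}$ holds, and $Q=2$ otherwise.

Let $\Xi_0$ be obtained by fixing $w=0\cdots0$ and $z=0$. It has only the three factors $\lambda,\rho,\kappa$. It uses only the value $\tau(0,0)=t_0$, so it is defined whether or not a tiling exists.

**Lemma 5.3 (Two solutions).** *$\Xi_0$ is a solution. For every tiling $\tau$, the space $\Xi_\tau$ is an active solution.*

*Proof.* The left variables of level $k$ depend only on $\lambda$ and the even-numbered blocks of length $2^{k-1}$. The right ones depend only on $\rho$ and the odd-numbered blocks. This gives the independences.

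If $\lambda\ne\circ$ and $L_{k,g}$ holds, then $T=\star$ and all left events of higher level hold. So (R1) and (R2) are satisfied whenever $\lambda\neq\circ$, and likewise whenever $\rho\ne\circ$.

If $\lambda=\rho=\circ$, then $L_{k,g}\cap R_{k,g'}$ implies that every block of length $2^k$ has image $gg'$. This gives (R1). For (R2), use (1) in $\Xi_\tau$, and use $(t_0,t_0)\notin F_{h(0\cdots0)}$ in $\Xi_0$.

The rules (R3) are immediate. When $\lambda=\rho=\circ$, the word $0\cdots0$ gives a point of $\mathrm{Zero}$, and $1\cdots1$ gives a point of $\mathrm{One}\cap\mathrm{Good}$. ∎

### 5.3 Observing a solution

We use a set $\mathcal S$ of *tests*, of three kinds.

- For each left variable and each right variable of the same level, a *pair test* returns their two values.
- The test $s_0$ returns $Q$.
- For each rule $E\subseteq G$, a *rule test* returns which of $E$, $G\setminus E$ and the complement of $G$ occurs.

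An observation consists of a bit $B$, a test $S$, and an outcome of that test. Write $O'$ for the last two components. A solution $\Xi$ gives a model on $\{0,1\}\times\mathcal S\times\Xi$, with $B$ and $S$ as two additional factors. Let $M_0$ and $M_\tau$ be the models given by $\Xi_0$ and $\Xi_\tau$. Then $M_0$ has five factors, and both $\mathrm{Obs}$ and $M_0$ have size polynomial in the instance.

The modes other than $\circ$ serve to make these models indistinguishable by their independences.

**Lemma 5.4 (One distribution for both models).** *From the tiling instance one can compute, in polynomial time, a rational distribution $P$ such that $M_0$ and every $M_\tau$ are perfect maps of $P$.*

The proof is in Appendix A.2.

We next list the independences needed to recover a solution. The *named events* are the level sets of the variables of the system and the two sides of each rule. A pair test or $s_0$ *reports* every event defined in terms of its variables, and a rule test reports the two sides of its rule. Each side of a rule is thus also reported by a pair test or by $s_0$. If $s$ reports $E$, let $E^s\subseteq\{S=s\}$ be the corresponding set of observations.

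Let $s_1$ be the pair test of $L_{1,h(1)}$ and $R_{1,h(1)}$. Define two events and two binary variables on $\mathrm{Obs}$ by
$$K_0=\{Q\ne2\}^{s_0},\qquad K_1=\mathrm{One}^{s_1},\qquad X=1_{\{Q=1\}^{s_0}},\qquad Y=(1-B)\,1_{K_0}+B\,1_{K_1}.$$
Let $D$ be the following database, which has polynomial size.

- (D1) $\{A=a\}^s\perp\{A'=a'\}^s\mid\{S=s\}$, for each pair test $s$ with variables $A,A'$ and all values $a,a'$.
- (D2) $E^s\cup E^t\perp\{S=s\}\mid\{S\in\{s,t\}\}$, whenever distinct tests $s,t$ report the named event $E$.
- (D3) $B\perp O'$.
- (D4) None of the following events is independent of itself: $\{B=0\}$, $K_0$, each $\{S=s\}$, and each $\mathrm{Zero}^s$.

The last item says that these events and their complements are nonempty in the model. The model $M_0$ satisfies $D$. In particular, (D2) holds because, given $S\in\{s,t\}$, the event $E^s\cup E^t$ depends only on the factors of $\Xi_0$.

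In an arbitrary model of $D$, the variable $S$ need not be a factor, and different tests need not refer to a common space. The following lemma constructs such a space.

**Lemma 5.5 (Gluing).** *Let $C_s$, for $s\in\mathcal S$, be disjoint nonempty events in a factored space $\Omega$. There is a factored space $\Xi$, with at most $|\mathcal S|$ times as many nontrivial factors as $\Omega$, and there are surjections $\pi_s\colon\Xi\to C_s$, with the following properties.*

1. *If $A\perp A'\mid C_s$, then $\pi_s^{-1}(A)\perp\pi_s^{-1}(A')$.*
2. *If $E\perp C_s\mid C_s\cup C_t$, then $\pi_s^{-1}(E)=\pi_t^{-1}(E)$.*
3. *The endpoints of any $i$-edge in $C_s$ have preimages $\xi,\xi'$ under $\pi_s$ such that, for every $t$, the points $\pi_t(\xi),\pi_t(\xi')$ differ at most in coordinate $i$.*

**Lemma 5.6 (Decoding).** *Every model $M$ of $D$ yields a solution with at most $|\mathcal S|$ times as many nontrivial factors as $M$. If $X<Y$ fails in $M$, this solution is active.*

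These lemmas are proved in Appendices A.3 and A.4.

### 5.4 Proofs of the lower bounds

*Proof of hardness in Theorem 3.4.* From a tiling instance, compute $D$, $P$, $X$, $Y$ and $M_0$. Every model that matches $P$ has the same independences as $M_0$, and hence satisfies $D$. So $M_0$ and all $M_\tau$ are admissible for each kind of evidence, and every admissible model satisfies $D$.

If there is no tiling, Lemmas 5.2 and 5.6 show that $X<Y$ in every model of $D$.

If $\tau$ is a tiling, then the factor $z$ lies in the history of $X$ in $M_\tau$, because $\Xi_\tau$ is active. It does not lie in the history of $Y$, because neither $\{Q\neq2\}$ nor $\mathrm{One}$ depends on $z$. Hence $X\not\le Y$ in $M_\tau$. ∎

*Proof of Theorem 4.3.* Take $\mathcal T=\{t_0,t_1\}$ and $\mathrm{Hor}=\mathrm{Ver}=\{(t_0,t_1),(t_1,t_1)\}$. There is exactly one tiling $\tau$, and it uses $t_0$ only at the origin. Since $\Gamma$ is fixed, we have $|\mathcal S|\le n=\Theta(m)$. By Lemmas 5.2 and 5.6, a matching model in which $X<Y$ fails has at least $2^m/n$ nontrivial factors. This proves part 2.

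For part 1, add to $M_\tau$ a test with four outcomes that reports both $\mathrm{One}$ and $\mathrm{Good}$. Take a distribution of which the enlarged model is a perfect map. Any matching model satisfies (D1)–(D4) for the enlarged set of tests. It also attains the outcome "$\mathrm{One}$ and $\mathrm{Good}$", since that event is not independent of itself. The construction in Lemma 5.6 then yields an active solution, because the maps $\pi_s$ are surjective. The same bound follows. ∎

## 6 Undecidability without a fixed observation space

An *abstract database* lists structural independences, and negations of them, between tuples of variable names. A model is any factored space with a variable for each name. The value sets are finite but otherwise arbitrary. A set $\Sigma$ of independences *implies* a further independence if the latter holds in every model of $\Sigma$. Note that "$V'$ is a function of $V$" is expressed by the independence $V'\perp V'\mid V$.

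**Theorem 6.1 (Undecidability).** *The valid implications between structural independences are not recursively enumerable. Moreover, it is undecidable whether $X<Y$ holds in all models of an abstract database, even if the database is known to have a model.*

So no effective set of rules can complete the compositional semigraphoid axioms of [1]. The theorem rests on the following lemma, which is proved in Appendix B.

**Lemma 6.2 (Simulation).** *From a Turing machine one can compute a finite set $\Sigma$ of independences and an independence $\psi$ with the following property. If the machine accepts the empty input, then $\Sigma$ implies $\psi$. If it halts and rejects, then $\Sigma$ does not imply $\psi$. The statement $\psi$ says that one variable is a function of another.*

*Proof of Theorem 6.1.* The accepting machines and the rejecting machines are recursively inseparable, so implication is undecidable. The invalid implications can be enumerated by searching through finite models. Hence the valid ones cannot be enumerated.

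For the second claim, take new names $X,Y$. Add $Y$ to the conditioning tuple of each statement in $\Sigma$. Then add $X\perp X$ and the negation of $\psi$. This database has a model: take any variables that violate $\psi$, let $X$ be constant, and let $Y$ be the identity of the space. In every model $X$ is constant, so $X<Y$ fails exactly when $Y$ is constant. A model with constant $Y$ exists if and only if $\Sigma$ does not imply $\psi$. ∎

## 7 Discussion and conclusion

For a given finite observation space, every temporal relation that follows from the evidence can be computed, and we have determined the cost of doing so. Theorem 4.3 shows that a search through small models is unsound. A temporal relation can hold in every perfect map of less than doubly exponential size and still fail in a larger one. A practical method must therefore be incomplete, or make an additional assumption, such as a preference for models with few factors.

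Our lower bounds concern the worst case, and the hard distributions may contain exponentially weak dependences. We do not know the complexity of inference when all dependences are required to be strong. The argument of Section 4 also shows that the existence of a perfect map for a given distribution can be decided in 2NEXPTIME. We have not proved a matching lower bound for that question.

## A Proofs for Section 5

### A.1 Active solutions contain tilings

*Proof of Lemma 5.2.* Choose $\xi(0)\in\mathrm{Zero}$ and $\xi(1)\in\mathrm{One}\cap\mathrm{Good}$. Let $J_k$ be the union of the histories of the left variables of level $k$. The histories of the right variables of level $k$ lie in $\bar J_k$. For words $w,w'$ of length $2^{k-1}$, define recursively
$$\xi(ww')=\xi(w)_{J_k}\cdot\xi(w')_{\bar J_k}.$$

We claim that $\xi(w)\in\mathrm{Good}\cap L_{k,h(w)}\cap R_{k,h(w)}$ whenever $|w|=2^{k-1}$ and $k\le m$. For $k=1$ this follows from (R3). Suppose that it holds for $k$. The point $\xi(ww')$ takes its left variables of level $k$ from $\xi(w)$, and its right variables from $\xi(w')$. Hence
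$$\xi(ww')\in\mathrm{Good}\cap L_{k,h(w)}\cap R_{k,h(w')}.$$
If $k<m$, then (R1) gives the claim for $k+1$. If $k=m$, then (R2) shows that $(T,T')(\xi(w))\in\mathcal T^2\setminus F_{h(w)}$ for every word $w$ of length $2^m$.

Give the factor $i$ the position
$$\mathrm{pos}(i)=\sum_{k:\,i\notin J_k}2^{k-1}.$$
By the recursion, $\xi(w)_i=\xi(w_{\mathrm{pos}(i)})_i$ when $|w|=2^m$. Factors in $J_1$ have even positions, and the others have odd positions. So $T(\xi(w))=\tau(c(w))$ and $T'(\xi(w))=\tau'(c'(w))$ for some maps $\tau,\tau'$. These maps satisfy (1), so $\tau=\tau'$ is a tiling.

Now suppose that $\tau$ uses $t_0$ only at the origin. If $w$ has a single $1$, at position $j$, then $(T,T')$ distinguishes $\xi(w)$ from $\xi(0\cdots0)$. So some nontrivial factor has position $j$. This holds for all $2^m$ positions. ∎

### A.2 One distribution for both models

*Proof of Lemma 5.4.* Given a factorizing distribution on a solution, let $\theta$ list the marginal laws of $T$, $T'$, $Q$ and all $L_{k,g}$ and $R_{k,g}$. We regard $\theta$ as a point of the affine space in which each of these laws sums to one.

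The law of a pair test is a product of two marginals. The law of the test for a rule $E\subseteq G$ is $(\Pr E,\ \Pr G-\Pr E,\ 1-\Pr G)$. So the law of the observation is a polynomial function $\Phi$ of $\theta$ and the laws of $B$ and $S$. The function $\Phi$ is the same for all solutions.

**The marginals of $\Xi_0$ fill an open set.** The map from the law of $\lambda$ to the left marginals is affine, and both spaces have dimension $r+1+|\mathcal T|$. It is also injective. First, $\Pr(L_{1,h(0)})=\Pr(\lambda=\circ)$. After the known contribution of $\circ$ is subtracted, $\Pr(A_j)$ gives $\Pr(\lambda\in\{1,\dots,j\})$, and $\Pr(T=t)$ gives $\Pr(\lambda=t)$. So the map is an affine isomorphism, and the same holds for $\rho$.

Since $h(0)\neq h(1)$, we have $\mathrm{One}\cap\mathrm{Good}=\varnothing$ in $\Xi_0$. Therefore
$$\Pr(Q=0)=\Pr(\mathrm{One})\Pr(\kappa=0),\qquad \Pr(Q=1)=\Pr(\mathrm{Good})\Pr(\kappa=1).$$
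Both $\mathrm{One}$ and $\mathrm{Good}$ are nonempty. Thus the map from the laws of $\lambda,\rho,\kappa$ to $\theta$ has an invertible derivative at strictly positive laws, and its image contains an open set.

Consequently, if a form $q$ vanishes on $\Delta(M_0)$, then $q\circ\Phi$ is identically zero, and $q$ vanishes on $\Delta(M_\tau)$. Since also $\Delta(M_0)\subseteq\Delta(M_\tau)$, we obtain $\mathrm{Ind}(M_0)=\mathrm{Ind}(M_\tau)$. It remains to compute a distribution of which $M_0$ is a perfect map.

**An explicit generic point.** We use a Kronecker substitution. Let $\Omega$ be the space of $M_0$. Number its factors $i=0,\dots,4$, and number the values in each factor $j=1,2,\dots$, with $d$ the largest factor size. Put $a=2d^2+1$ and $b=2|\Omega|^2+1$. Give value $j$ of factor $i$ the weight
$$b^{(j+aj^2)a^{2i}},$$
normalize within each factor, and let $P$ be the resulting law of the observation. The exponents are less than $a^{10}$, so $P$ can be computed in polynomial time.

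Consider a triple outside $\mathrm{Ind}(M_0)$. In the unnormalized weights, its form is a nonzero integer polynomial that is homogeneous of degree two in each factor. The absolute values of its coefficients sum to less than $b$.

Distinct monomials evaluate to distinct powers of $b$. Indeed, if a monomial uses the values $j,j'$ in factor $i$, then $j+j'$ and $j^2+j'^2$ are the digits in places $2i$ and $2i+1$ of its exponent in base $a$, and they determine the multiset $\{j,j'\}$. The highest power that occurs outweighs all the others together. So the form does not vanish at $P$, and $\mathrm{Ind}(P)=\mathrm{Ind}(M_0)$. ∎

This proof realizes $P$ in $M_\tau$ by giving probability zero to all nonzero words, but that is not essential. Since the derivative above is invertible, the implicit function theorem lets us keep $\theta$ fixed while each bit of $w$ equals $1$ with a small positive probability and $z$ is uniform. So $P$ also arises from a strictly positive factorizing distribution on $M_\tau$.

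### A.3 Gluing

*Proof of Lemma 5.5.* Let $C$ be a nonempty event, and let $K$ range over the atoms of the Boolean algebra of sets that disintegrate $C$. Then $C=\prod_K C_K$, because replacing the $K$-coordinates of a point of $C$ by those of another point of $C$ preserves membership. Call the pairs $(K,C_K)$ the *parts* of $C$.

Let $\Xi$ have one factor $R$ for each distinct pair $(K,R)$ that is a part of some $C_s$. Thus a part shared by several events gives only one factor. Let $\pi_s(\xi)$ be the point of $C_s$ assembled from the coordinates of $\xi$ at the parts of $C_s$. This map is surjective. The index sets of the parts of one event are disjoint, and each nontrivial part involves a nontrivial factor of $\Omega$. This gives the bound on the number of factors.

For property 1, the sets $\mathcal H(A\mid C_s)$ and $\mathcal H(A'\mid C_s)$ are disjoint unions of atoms. So the two preimages depend on disjoint sets of factors of $\Xi$.

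For property 2, let $C=C_s\cup C_t$ and $J=\mathcal H(E\mid C)$. Then $C=C_J\times C_{\bar J}$, and within $C$, membership in $C_s$ depends only on the coordinates in $\bar J$. Hence
$$C_s=C_J\times(C_s)_{\bar J},\qquad C_t=C_J\times(C_t)_{\bar J}.$$
A subset of $J$ disintegrates either of these events exactly when it disintegrates $C_J$. So $C_s$ and $C_t$ have the same parts inside $J$, and $\pi_s(\xi)_J=\pi_t(\xi)_J$ for every $\xi$. On $C$, these coordinates determine membership in $E$.

For property 3, choose preimages that agree on all factors that are not parts of $C_s$. At every part $(K,R)$, their two entries then differ at most in coordinate $i$. ∎

### A.4 Decoding

*Proof of Lemma 5.6.* By (D4), the events $C_s=\{S=s\}$ are nonempty in $M$. Apply Lemma 5.5 to them.

**The solution.** By (D2) and property 2, for each named event $E$, the set $\pi_s^{-1}(E^s)$ is the same for all tests $s$ that report $E$. We can therefore define each variable of the system at $\xi$ as the value observed at $\pi_s(\xi)$, where $s$ is any test that returns this variable.

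Each side of a rule is reported by a pair test or by $s_0$, so its pullback is the event that its name describes. The outcomes of a rule test $s$ satisfy $E^s\subseteq G^s$, so all rules hold on $\Xi$. The required independences follow from (D1), property 1 and Theorem 3.1. Finally, $\mathrm{Zero}\neq\varnothing$ by (D4) and surjectivity. Thus $\Xi$ is a solution.

**The history of $Y$.** By (D3) and (D4), the set $\mathcal H(B)$ is nonempty and disjoint from $\mathcal H(O')$. Fixing the coordinates in $\mathcal H(B)$ so that $B=0$ or $B=1$ turns $Y$ into $1_{K_0}$ or $1_{K_1}$. Hence
$$\mathcal H(K_0)\cup\mathcal H(K_1)\subseteq\mathcal H(Y).$$
Fixing the coordinates in $\mathcal H(O')$ at a point of $K_0$ turns $Y$ into $1-B$. Since $X$ is a function of $O'$, we get $\mathcal H(B)\subseteq\mathcal H(Y)\setminus\mathcal H(X)$.

**Activity.** Suppose that $X<Y$ fails. The two histories are different, so there is an index $i\in\mathcal H(X)\setminus\mathcal H(Y)$. Take an $i$-edge $\omega,\omega'$ with $X(\omega)=0$ and $X(\omega')=1$. As $i\notin\mathcal H(K_0)$, both points lie in $K_0$. So the test $s_0$ returns $0$ at $\omega$ and $1$ at $\omega'$.

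Let $\xi,\xi'$ be the preimages given by property 3. By (R3), we have $\xi\in\mathrm{One}$ and $\xi'\in\mathrm{Good}$. The point $\pi_{s_1}(\xi)$ lies in $K_1$, and $\pi_{s_1}(\xi')$ differs from it at most in the coordinate $i\notin\mathcal H(K_1)$. So $\xi'\in\mathrm{One}$ as well, and $\Xi$ is active. ∎

## B Proofs for Section 6

This appendix proves Lemma 6.2. Each cell of an infinite grid will be represented by a pair of points. A cell carries a label when its two points agree on a corresponding variable.

### B.1 The statements

Let $W=\{-1,0,1\}^2$. A *grid program* has finitely many predicates on $\mathbb Z^2$, including $\mathrm{Start}$ and $\mathrm{Goal}$, and finitely many rules of the two forms
$$A(x)\wedge A'(x)\to A''(x),\qquad\quad A(x)\to A'(x+\delta)\quad(\delta\in W\setminus\{0\}).$$
We consider the facts derivable from $\mathrm{Start}(0)$.

From a Turing machine, we build a program that draws its space-time diagram, with a finite tape between two end markers. Only the head extends the tape. Each cell is derived from the same cell and all its tape neighbors in the previous row. Auxiliary predicates split such a derivation into rules of the two forms above.

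An accepting head produces $\mathrm{Goal}$, which spreads in all directions. No rule applies to a rejecting head, so after a rejection a gap opens and widens until the tape has disappeared. Thus acceptance makes $\mathrm{Goal}(0)$ derivable. After rejection only finitely many facts are derivable, and none of them involves $\mathrm{Goal}$.

Replace each predicate by nine copies, one for each residue in $(\mathbb Z/3)^2$, and copy the rules accordingly. Each predicate $A$ now holds only at positions of one residue $r(A)$. From here on, $\mathrm{Start}$ and $\mathrm{Goal}$ denote the copies of residue $0$. Add a predicate $\mathrm{All}_r$ for each residue $r$, with the rules
$$A(x)\wedge A(x)\to\mathrm{All}_{r(A)}(x),\qquad \mathrm{All}_r(x)\to\mathrm{All}_{r+\delta}(x+\delta).$$

We use a variable name $V[A,\sigma]$ for each predicate $A$ and each partition $\sigma$ of $W\times\{+,-\}$. Let $\iota$ be the partition into singletons. For distinct $\delta,\gamma\in W$, define the following partitions by their nonsingleton blocks:
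$$\mathsf d_\delta:\ \{\delta^+,\delta^-\};\qquad \mathsf e_{\delta\gamma}:\ \{\delta^+,\gamma^+\},\{\delta^-,\gamma^-\};$$
$$\mathsf f_{\delta\gamma}:\ \{\delta^+,\gamma^-\},\{\delta^-,\gamma^+\};\qquad \mathsf g_{\delta\gamma}:\ \{\delta^+,\delta^-,\gamma^+,\gamma^-\}.$$

The set $\Sigma$ consists of the following statements.

- (S0) For each $r$, every variable is a function of $V[\mathrm{All}_r,\iota]$.
- (S1) $V[A,\sigma'']$ is a function of $(V[A,\sigma],V[A,\sigma'])$ whenever the common refinement of $\sigma$ and $\sigma'$ refines $\sigma''$.
- (S2) $V[A,\mathsf e_{0\delta}]\perp V[A,\mathsf f_{0\delta}]\mid V[A,\mathsf g_{0\delta}]$ for all $\delta\ne0$.
- (S3) For each rule $A(x)\wedge A'(x)\to A''(x)$ and each $\sigma$, the variable $V[A'',\sigma]$ is a function of $(V[A,\sigma],V[A',\sigma])$.
- (S4) For each rule $A(x)\to A'(x+\delta)$, the variable $V[A',\sigma']$ is a function of $V[A,\sigma]$ whenever the nonsingleton blocks of $\sigma'$ are those of $\sigma$ translated by $-\delta$.

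The statement $\psi$ says that $V[\mathrm{Goal},\mathsf d_0]$ is a function of $V[\mathrm{Start},\mathsf d_0]$.

### B.2 Rejection gives a countermodel

Place the finitely many derivable facts, other than those about the $\mathrm{All}_r$, on a torus $(\mathbb Z/N)^2$. Choose $N$ to be a multiple of $3$ that is large enough to keep their positions distinct. Interpret $\mathrm{All}_r$ as the whole residue class $r$. All rules then hold on the torus.

In a sufficiently large cube $\Omega=\{0,1\}^I$, choose distinct points $p(x,+)$ and $p(x,-)$ for all positions $x$, such that $p(x,-)$ is the bitwise complement of $p(x,+)$. Let $V[A,\sigma]$ take the same value at $p(x+\delta,\epsilon)$ and $p(x+\gamma,\epsilon')$ whenever $A(x)$ holds and $\delta^\epsilon,\gamma^{\epsilon'}$ share a block of $\sigma$. Let it distinguish all other pairs of distinct points.

For a fixed residue, the windows $x+W$ are disjoint. So these variables are well defined and satisfy (S0) and (S1). They satisfy (S3) and (S4) because the rules hold.

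For (S2), each level set of $V[A,\mathsf g_{0\delta}]$ is either a singleton or has the form $\{a,\bar a,b,\bar b\}$, where $a=p(x,+)$, $b=p(x+\delta,+)$, and bars denote complements. Let $J$ be the set of coordinates in which $a$ and $b$ agree. Then
$$\{a,\bar a,b,\bar b\}=\{a_J,\bar a_J\}\times\{a_{\bar J},\bar a_{\bar J}\}.$$
On this set, $V[A,\mathsf e_{0\delta}]$ depends only on $J$, and $V[A,\mathsf f_{0\delta}]$ depends only on $\bar J$. So (S2) holds.

Finally, $p(0,+)$ and $p(0,-)$ agree on $V[\mathrm{Start},\mathsf d_0]$ but not on $V[\mathrm{Goal},\mathsf d_0]$. Hence $\psi$ fails.

### B.3 Acceptance gives a valid implication

Take any model of $\Sigma$. By (S1), for a fixed $A$, agreement of two points on $V[A,\sigma]$ passes to coarser partitions. Agreement for two partitions passes to their common refinement.

For $\delta\ne0$, call a pair of points $(u',v')$ an *$(A,\delta)$-step* from $(u,v)$ if

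- $u,u'$ agree on $V[A,\mathsf e_{0\delta}]$, and so do $v,v'$;
- $u,v'$ agree on $V[A,\mathsf f_{0\delta}]$, and so do $v,u'$.

**Steps exist.** Suppose that $u,v$ agree on $V[A,\mathsf d_0]$. Then they lie in a common level set $C$ of $V[A,\mathsf g_{0\delta}]$. Let $J=\mathcal H(V[A,\mathsf e_{0\delta}]\mid C)$. By (S2), the points $u'=u_J\cdot v_{\bar J}$ and $v'=v_J\cdot u_{\bar J}$ form an $(A,\delta)$-step.

**Comparing two steps.** Let $(u',v')$ be an $(A,\delta)$-step and $(u'',v'')$ an $(A,\gamma)$-step from such a pair, with $\gamma\ne\delta$. Passing through $u$, the points $u',u''$ agree for the partition with nonsingleton blocks
$$\{0^+,\delta^+,\gamma^+\},\ \{0^-,\delta^-,\gamma^-\}.$$
Passing through $v$, they agree for the partition with nonsingleton blocks
$$\{0^-,\delta^+,\gamma^+\},\ \{0^+,\delta^-,\gamma^-\}.$$
The common refinement is $\mathsf e_{\delta\gamma}$. The same argument applies to $v',v''$. It also applies after exchanging $u''$ with $v''$ and $\gamma^+$ with $\gamma^-$. We obtain
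$$u',u''\text{ and }v',v''\text{ agree on }V[A,\mathsf e_{\delta\gamma}];\qquad u',v''\text{ and }v',u''\text{ agree on }V[A,\mathsf f_{\delta\gamma}].\tag{2}$$
By definition, (2) also holds for $\gamma=0$ and $(u'',v'')=(u,v)$. Passing through $u''$, we see that $u',v'$ agree on $V[A,\mathsf g_{\delta\gamma}]$ for every $\gamma\ne\delta$. Two different choices of $\gamma$ show that
$$u',v'\text{ agree on }V[A,\mathsf d_\delta].\tag{3}$$

**The grid.** Identify points that agree on all variables. Let $\mathcal P_r$ be the set of ordered pairs that agree on $V[\mathrm{All}_r,\mathsf d_0]$. Each such pair has an $(\mathrm{All}_r,\delta)$-step. This step is unique by (S0), since $\mathsf e_{0\delta}$ and $\mathsf f_{0\delta}$ have common refinement $\iota$. It lies in $\mathcal P_{r+\delta}$ by (3) and (S4).

Taking steps thus defines maps $\varphi_\delta$ on the disjoint union of the $\mathcal P_r$. Let $\varphi_0$ be the identity. By (2) and (S4),
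$$\varphi_{\gamma-\delta}\circ\varphi_\delta=\varphi_\gamma\quad\text{whenever }\delta,\ \gamma,\ \gamma-\delta\in W.$$
In particular, $\varphi_{(1,0)}$ and $\varphi_{(0,1)}$ are commuting bijections, and the maps $\varphi_\delta$ extend to an action $x\mapsto\varphi_x$ of $\mathbb Z^2$.

**The simulation.** Let $u,v$ agree on $V[\mathrm{Start},\mathsf d_0]$. Then $(u,v)\in\mathcal P_0$ by (S3). We claim that, whenever $A(x)$ is derivable, the two points of $\varphi_x(u,v)$ agree on $V[A,\mathsf d_0]$.

We use induction on derivations. A rule of the first form preserves the claim by (S3). For a rule $A(x)\to A'(x+\delta)$, the pair $\varphi_x(u,v)$ has an $(A,\delta)$-step. By (S3), this is also an $(\mathrm{All}_{r(A)},\delta)$-step, so it equals $\varphi_{x+\delta}(u,v)$. By (3) and (S4), its points agree on $V[A',\mathsf d_0]$.

If the machine accepts, then $\mathrm{Goal}(0)$ is derivable, so $u,v$ agree on $V[\mathrm{Goal},\mathsf d_0]$. Thus $\psi$ holds, which completes the proof of Lemma 6.2. ∎
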